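# A short proof of asymptotic normality for an empirical likelihood estimator with surrogate data

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen, Leung and Qin (2008) used a two-sample empirical likelihood to reweight an estimating equation when the outcome is missing at random and a surrogate is always observed. Their main theorem gives the normal limit of the resulting estimator. We give a shorter proof. Subtracting the two likelihood constraints, before any approximation, gives one exact equation that both bounds and linearizes the Lagrange multipliers. The covariance formula then follows from two least squares projections, and no partitioned matrix is inverted. We assume a correct parametric propensity score bounded away from 0 and 1, finite second moments, non-singularity and smoothness with dominated derivatives, and we take consistent roots for the propensity and target parameters. Some of these requirements are only implicit in the original paper. The proof covers every solution of the empirical likelihood equations with positive weights, and the initial estimator need only be consistent.

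*Keywords*: Empirical likelihood; Estimating equations; Missing at random; Propensity score; Regression estimator

## 1. Introduction

Studies in which the outcome is missing for some subjects often record a surrogate for it on all of them. Weighting the complete observations by inverse response probabilities (Horvitz and Thompson, 1952) removes the selection bias but makes little use of the surrogate. Chen *et al.* (2008), referred to as CLQ hereafter, adjusted these weights by a two-sample empirical likelihood (EL). Their theorem 1 gives the limiting distribution of the adjusted estimator under a correct propensity model. In this paper we give a simpler proof of that theorem.

Let $Y$ be the outcome, $S$ the surrogate and $X$ the vector of all covariates. Let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. There are $N$ independent copies of $(\delta,Y,S,X)$, of which $m$ have $\delta=1$ and $n=N-m$ have $\delta=0$. We assume that

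$$P(\delta=1\mid Y,S,X)=w(S,X,\theta_0),\qquad E[U(Y,X,\beta_0)]=0,$$

where $w$ and $U$ are known functions, and $U$ and $\beta$ have dimension $p$. The surrogate also enters through a working vector function $\psi(S,X,\eta)$, evaluated at an initial estimator $\tilde\eta$. In CLQ, $\eta=(\beta,\gamma)$, where $\gamma$ indexes a regression model that need not be correct.

The difficulty is that the two samples are tied together by the unknown mean $\mu$ of $\psi$. There are therefore three auxiliary unknowns, namely $\mu$ and two Lagrange multipliers. CLQ stated in their lemma 2 that all three converge at rate $N^{-1/2}$, and referred to Owen (1990) and Qin and Lawless (1994) for the derivation. Owen's argument treats a fixed mean, whereas that of Qin and Lawless finds a local maximum in a shrinking ball under third moments. CLQ then expanded four equations jointly, inverted a $4\times4$ block matrix and reduced a product of block matrices to their covariance formula.

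We know of no other proof for this estimator. Tan (2006, 2010), Qin and Zhang (2007), Qin *et al.* (2009) and Liu *et al.* (2016) analysed related but different estimators. The closest recent construction is that of Lou *et al.* (2026), who profiled a common mean over the arms of a randomized experiment, without propensity weights. They also obtained the rates of the mean and the multipliers jointly, under third moments. Liang and Chen (2023) gave general conditions, again including third moments, for a global EL maximizer to be consistent.

Our proof subtracts one constraint from the other before expanding anything. In the resulting identity $\mu$ appears only through a second-moment matrix, which is bounded below in terms of a covariance matrix that does not involve $\mu$. The multiplier bound of Owen (1990) then applies as if the mean were known, and neither a rate nor an expansion for $\mu$ is needed.

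The other ingredients are familiar. The equivalence of calibrated weighting and regression estimation goes back to Deville and Särndal (1992) and Chen and Qin (1993). Tan (2006) established it for a likelihood with estimated propensity scores, and CLQ offered it as a heuristic for their method. That maximum likelihood estimation of a nuisance parameter removes a projection on its score is known from Pierce (1982) and Robins *et al.* (1994).

Section 2 defines the estimator and derives the identity. The results are stated in Section 3 and discussed in Section 4. The conditions and the remaining proofs are in Appendix A.

## 2. Method of proof

Write $P_N[f]=N^{-1}\sum_{i=1}^N f_i$ and suppress the data arguments. Let

$$a(\theta)=\frac{\delta}{w(\theta)},\qquad b(\theta)=\frac{1-\delta}{1-w(\theta)},\qquad t(\theta)=\{a(\theta)-b(\theta)\}\frac{\partial w(\theta)}{\partial\theta}.$$

Then $t$ is the score of the binomial likelihood for $\delta$, and the likelihood estimator $\hat\theta$ solves

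$$P_N[t(\theta)]=0. \tag{1}$$

We abbreviate $a=a(\hat\theta)$, $b=b(\hat\theta)$, $\tilde\psi=\psi(\tilde\eta)$ and $h=\tilde\psi-\mu$.

CLQ placed probability vectors $(p_i)$ and $(q_j)$ on the complete and the incomplete observations. They maximized $\prod p_i\prod q_j$ over these vectors and $\mu$, subject to $\sum p_ia_ih_i=0$ and $\sum q_jb_jh_j=0$. Let $r$ equal $mp_i$ on the first sample and $nq_j$ on the second. Their Lagrange equations (10)–(14) are

$$r=\frac1{1+ah^{\mathrm T}\lambda+bh^{\mathrm T}\nu}, \tag{2}$$

$$P_N[rah]=0,\qquad P_N[rbh]=0, \tag{3}$$

$$\nu=-\kappa\lambda,\qquad \kappa=P_N[ra]/P_N[rb]. \tag{4}$$

We call a solution $(\mu,\lambda,\nu)$ *admissible* if every $r_i$ is positive, as EL weights must be. The estimator $\hat\beta$ solves

$$P_N[raU(\beta)]=0. \tag{5}$$

Fix an admissible solution. Equation (2) says that $1-r=r(ah^{\mathrm T}\lambda+bh^{\mathrm T}\nu)$. Since $ab=0$, it follows that, for any $f$,

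$$P_N[af]-P_N[raf]=P_N[ra^2fh^{\mathrm T}]\lambda. \tag{6}$$

The same holds with $(b,\nu)$ in place of $(a,\lambda)$. Put

$$\bar a=P_N[a],\quad \bar b=P_N[b],\quad \mu_a=P_N[a\tilde\psi]/\bar a,\quad \mu_b=P_N[b\tilde\psi]/\bar b,\quad D=\mu_a-\mu_b.$$

Taking $f=h$ and using equation (3) gives

$$\mu_a-\mu=P_N[ra^2hh^{\mathrm T}]\lambda/\bar a,\qquad \mu_b-\mu=P_N[rb^2hh^{\mathrm T}]\nu/\bar b.$$

On subtracting and using equation (4), we obtain

$$D=M\lambda,\qquad M=P_N\left[r\left(\frac{a^2}{\bar a}+\kappa\frac{b^2}{\bar b}\right)hh^{\mathrm T}\right]. \tag{7}$$

This identity is exact. Its left-hand side involves none of the EL unknowns, and both terms of $M$ are non-negative definite because $\kappa>0$.

## 3. Main results

A subscript 0 denotes evaluation at $\beta_0$, $\theta_0$ and the limit $\eta_0$ of $\tilde\eta$. Let $\mu_0=E[\psi_0]$, $J=E[\partial U_0/\partial\beta^{\mathrm T}]$ and

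$$C=E\left[\frac{U_0(\psi_0-\mu_0)^{\mathrm T}}{w_0}\right],\qquad V=E\left[\frac{(\psi_0-\mu_0)(\psi_0-\mu_0)^{\mathrm T}}{w_0(1-w_0)}\right],\qquad A=CV^{-1},$$

$$\Lambda_\theta=E[t_0t_0^{\mathrm T}]=E\left[\frac{1}{w_0(1-w_0)}\frac{\partial w_0}{\partial\theta}\frac{\partial w_0}{\partial\theta^{\mathrm T}}\right].$$

To state the covariance matrix in its original form, let

$$R=-J^{-1}(I_p,-A,A),\qquad \zeta=\left(-\frac{U_0^{\mathrm T}}{w_0},-\frac{(\psi_0-\mu_0)^{\mathrm T}}{w_0},\frac{(\psi_0-\mu_0)^{\mathrm T}}{1-w_0}\right)^{\mathrm T}.$$

**Theorem 1** (CLQ, theorem 1). Assume conditions 1–4 in Appendix A. Let $\hat\theta$ be a consistent root of equation (1), let $(\mu,\lambda,\nu)$ be any admissible solution of equations (2)–(4) and let $\hat\beta$ be a consistent root of equation (5). Then

$$N^{1/2}(\hat\beta-\beta_0)\xrightarrow{\mathrm d}N(0,\Sigma_\beta^{(0)}-\Sigma_\beta^{(1)}-\Sigma_\beta^{(2)}),$$

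where

$$\Sigma_\beta^{(0)}=J^{-1}E\left[\frac{U_0U_0^{\mathrm T}}{w_0}\right]J^{-\mathrm T},\qquad \Sigma_\beta^{(2)}=J^{-1}CV^{-1}C^{\mathrm T}J^{-\mathrm T},$$

$$\Sigma_\beta^{(1)}=R\,E\left[\zeta\frac{\partial w_0}{\partial\theta^{\mathrm T}}\right]\Lambda_\theta^{-1}E\left[\frac{\partial w_0}{\partial\theta}\zeta^{\mathrm T}\right]R^{\mathrm T}.$$

Our hypotheses follow from those printed in CLQ, apart from four points on which their argument relies without listing them:

(a) $\Lambda_\theta$ is invertible, as the statement itself requires;

(b) $\hat\theta$ and $\hat\beta$ are consistent roots, as their expansions (25) and (29) presuppose;

(c) the smoothness and derivative bound for $\psi$ apply to $\beta$ as well as $\gamma$, since their expansion (37) differentiates in both;

(d) the derivatives of $w$ are dominated, which is the usual justification for the remainders in their expansions (25) and (37).

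Some requirement like (d) is unavoidable: Appendix A.3 gives an example in which the printed conditions hold and the conclusion fails. In the other direction, we need no second derivatives of $U$ or $\psi$, no rate for $\tilde\eta$ and no assumption that $(\mu,\lambda,\nu)$ is near $(\mu_0,0,0)$.

CLQ took the existence of the solutions for granted. The next result supplies it, and is not used in the proof of theorem 1.

**Proposition 1.** Under conditions 1–4, a consistent root $\hat\theta$, an admissible solution and a consistent root $\hat\beta$ exist with probability tending to 1. Moreover, with probability tending to 1, the EL attains its maximum and every maximizer gives an admissible solution.

## 4. Concluding remarks

Identity (7) replaces two stages of the original proof: the joint rate argument for three unknowns and the inversion of the partitioned matrix. The weights are never Taylor expanded. For comparison, a general theorem on stacked estimating equations would need the consistency of $(\mu,\lambda,\nu)$ as an input and would still leave a partitioned matrix to invert. It would also have to handle the poles of expression (2), which come arbitrarily close to $(\lambda,\nu)=(0,0)$ when $\psi$ is unbounded.

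The proof also explains the covariance formula. The weighted function $\delta U_0/w_0$ is first regressed on $(\delta-w_0)(\psi_0-\mu_0)/\{w_0(1-w_0)\}$, which accounts for $\Sigma_\beta^{(2)}$. The residual is then regressed on the binomial score, which accounts for $\Sigma_\beta^{(1)}$.

## Appendix A

A function of an observation and a parameter is *dominated* if, on a ball about the limiting parameter value, its norm is bounded by an integrable function of the observation alone.

*Condition 1.* Near $\theta_0$, $w(\theta)$ is twice continuously differentiable and $\varepsilon\leqslant w(\theta)\leqslant1-\varepsilon$ for a constant $\varepsilon>0$. Both $\|\partial w/\partial\theta\|^2$ and $\partial^2w/\partial\theta\,\partial\theta^{\mathrm T}$ are dominated.

*Condition 2.* The initial estimator $\tilde\eta$ converges in probability to $\eta_0$.

*Condition 3.* $U_0$ and $\psi_0$ are square integrable, and $J$, $\Lambda_\theta$ and $\mathrm{var}(\psi_0)$ are non-singular.

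*Condition 4.* $U(\beta)$ and $\psi(\eta)$ are continuously differentiable near $\beta_0$ and $\eta_0$. Both $\partial U/\partial\beta^{\mathrm T}$ and $\|\partial\psi/\partial\eta^{\mathrm T}\|^2$ are dominated.

Subtracting $\mu_0$ from both $\psi$ and $\mu$ changes nothing, so we take $\mu_0=0$. We work on the event, of probability tending to 1, that $m,n\geqslant1$ and that $\hat\theta$ and $\tilde\eta$ lie in the balls above. On these balls one square integrable function $G$ bounds $\|\partial w/\partial\theta\|$, $\|\psi\|$ and $\|\partial\psi/\partial\eta^{\mathrm T}\|$. Given $(Y,S,X)$, the variables $a_0$ and $b_0$ have mean 1 and second moments $1/w_0$ and $1/(1-w_0)$.

We use the law of large numbers in the following form. If $f(\tau)$ is continuous and dominated, $\rho_N=o_p(1)$ and $\max_i|c_i-1|=o_p(1)$, then

$$\sup_{\|\tau-\tau_0\|\leqslant\rho_N}\|P_N[cf(\tau)]-E[f(\tau_0)]\|=o_p(1). \tag{8}$$

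Indeed, domination allows $c$ to be replaced by 1. The ordinary law then applies to $f(\tau_0)$ and to $\sup_{\|\tau-\tau_0\|\leqslant\rho}\|f(\tau)-f(\tau_0)\|$, whose mean tends to 0 with $\rho$ by dominated convergence. Each first-order expansion below is obtained by applying result (8) to a derivative and integrating along a segment.

Two further facts are

$$H:=\frac2\varepsilon\max_i\|\tilde\psi_i\|=o_p(N^{1/2}),\qquad K:=\frac{P_N[a(\tilde\psi-\mu_a)(\tilde\psi-\mu_a)^{\mathrm T}]}{\bar a}\xrightarrow{\mathrm p}\mathrm{var}(\psi_0). \tag{9}$$

The first holds because $N\,P(G>\rho N^{1/2})\to0$ for every $\rho>0$, and the second follows from result (8). Finally, let

$$g=(a_0-b_0)\psi_0,\qquad Qf=f-E[ft_0^{\mathrm T}]\Lambda_\theta^{-1}t_0,$$

so that $Qf$ is the residual from the regression of $f$ on the score.

**Lemma 1.** Under conditions 1–4, for a consistent root $\hat\theta$,

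$$P_N[aU_0]=P_N[Q(a_0U_0)]+o_p(N^{-1/2}),\qquad D=P_N[Qg]+o_p(N^{-1/2}).$$

In particular, both quantities are $O_p(N^{-1/2})$.

*Proof.* Direct differentiation gives $\partial a(\theta)/\partial\theta=-a(\theta)t(\theta)$ and $\partial b(\theta)/\partial\theta=-b(\theta)t(\theta)$. Hence the derivative of $t$ at $\theta_0$ is $-t_0t_0^{\mathrm T}+(a_0-b_0)\,\partial^2w_0/\partial\theta\,\partial\theta^{\mathrm T}$, which has mean $-\Lambda_\theta$. Expanding equation (1) gives $\hat\theta-\theta_0=\{\Lambda_\theta^{-1}+o_p(1)\}P_N[t_0]=O_p(N^{-1/2})$. Thus, for any fixed square integrable $f$,

$$P_N[af]=P_N[a_0f]-\{E[a_0ft_0^{\mathrm T}]+o_p(1)\}(\hat\theta-\theta_0)=P_N[Q(a_0f)]+o_p(N^{-1/2}), \tag{10}$$

and likewise for $b$. The choice $f=U_0$ proves the first claim.

The choice $f=1$ shows that $\bar a$ and $\bar b$ are $1+O_p(N^{-1/2})$. As $P_N[a\tilde\psi]$ and $P_N[b\tilde\psi]$ are $o_p(1)$, we have $D=P_N[(a-b)\tilde\psi]+o_p(N^{-1/2})$. By equation (10) with $f=\psi_0$, it remains to show that

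$$P_N[(a-b)(\tilde\psi-\psi_0)]=o_p(N^{-1/2}).$$

Replacing $a-b$ by $a_0-b_0$ here costs at most $\varepsilon^{-2}P_N[G^2]\,\|\hat\theta-\theta_0\|\,\|\tilde\eta-\eta_0\|=o_p(N^{-1/2})$. What is left is $P_N[F(\tilde\eta)-F(\eta_0)]$, where $F(\eta)=(a_0-b_0)\psi(\eta)$ and its derivative have mean 0 for every $\eta$ near $\eta_0$. A first-order expansion shows that this term is $o_p(\|\tilde\eta-\eta_0\|)$. That suffices when $\tilde\eta$ has the rate $N^{-1/2}$ used by CLQ.

If $\tilde\eta$ is only consistent, we use instead a textbook fact (van der Vaart (1998), example 19.7 and lemma 19.24). Suppose that $F(\eta)$ is square integrable with mean 0, and is Lipschitz in $\eta$ on a Euclidean ball about $\eta_0$ with a square integrable Lipschitz constant. Then $P_N[F(\tilde\eta)-F(\eta_0)]=o_p(N^{-1/2})$ whenever $\tilde\eta\to\eta_0$ in probability. Here $G/\varepsilon$ is such a Lipschitz constant. $\square$

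**Lemma 2.** In the setting of lemma 1, any admissible solution satisfies $\max_i|r_i-1|=o_p(1)$ and

$$P_N[raU_0]=P_N[aU_0]-AD+o_p(N^{-1/2}).$$

*Proof.* By equation (3), $\mu$ is a convex combination of the $\tilde\psi_i$. Hence $\|a_ih_i\|$ and $\|b_ih_i\|$ are at most $H$, and $r_i\geqslant(1+H\|\lambda\|)^{-1}$ when $\delta_i=1$. Drop the second term of $M$ and use $a^2\geqslant a$. Since a second-moment matrix is smallest about the mean,

$$(1+H\|\lambda\|)M\geqslant P_N[ahh^{\mathrm T}]/\bar a\geqslant K$$

in the non-negative definite order. Let $\sigma$ be the smallest eigenvalue of $K$. Identity (7) gives $\sigma\|\lambda\|^2\leqslant(1+H\|\lambda\|)\lambda^{\mathrm T}D$, and so

$$(\sigma-H\|D\|)\,\|\lambda\|\leqslant\|D\|.$$

By result (9) and lemma 1, $\sigma$ has a positive limit and $H\|D\|=o_p(1)$. Therefore $\lambda=O_p(N^{-1/2})$.

Equations (2) and (3) give $P_N[\delta(1-r)]=P_N[rah^{\mathrm T}]\lambda=0$. Thus the $r_i$ sum to $m$ on the first sample, and similarly to $n$ on the second. It follows that $\kappa\leqslant m/(\varepsilon n)=O_p(1)$ and

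$$\max_i|r_i^{-1}-1|\leqslant(1+\kappa)H\|\lambda\|=o_p(1).$$

We may now apply result (8) with $c=r$. It gives first $\kappa\to1$ and $\mu=P_N[ra\tilde\psi]/P_N[ra]\to0$ in probability, and then

$$M\xrightarrow{\mathrm p}E[(a_0^2+b_0^2)\psi_0\psi_0^{\mathrm T}]=V,\qquad P_N[ra^2U_0h^{\mathrm T}]\xrightarrow{\mathrm p}E[a_0^2U_0\psi_0^{\mathrm T}]=C.$$

As $V\geqslant\mathrm{var}(\psi_0)$ is non-singular, identity (7) gives $\lambda=V^{-1}D+o_p(N^{-1/2})$. Substituting this in equation (6) with $f=U_0$ completes the proof. $\square$

### A.1. Proof of theorem 1

Let $e=a_0U_0-Ag$. Expand equation (5) in $\beta$, applying result (8) with $c=r$ to $a(\theta)\,\partial U(\beta)/\partial\beta^{\mathrm T}$. By lemmas 1 and 2,

$$\hat\beta-\beta_0=-\{J^{-1}+o_p(1)\}P_N[raU_0]=-J^{-1}P_N[Qe]+o_p(N^{-1/2}).$$

The vector $Qe$ is square integrable with mean 0. By the central limit theorem, $N^{1/2}(\hat\beta-\beta_0)$ has a centred normal limit with covariance matrix $J^{-1}\mathrm{var}(Qe)J^{-\mathrm T}$.

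Since $E[gg^{\mathrm T}]=V$ and $E[a_0U_0g^{\mathrm T}]=C$, the vector $e$ is the residual from the regression of $a_0U_0$ on $g$. In turn, $Qe$ is the residual from the regression of $e$ on $t_0$. Applying Pythagoras's theorem twice,

$$\mathrm{var}(Qe)=E[U_0U_0^{\mathrm T}/w_0]-CV^{-1}C^{\mathrm T}-E[et_0^{\mathrm T}]\Lambda_\theta^{-1}E[t_0e^{\mathrm T}].$$

The first two terms give $\Sigma_\beta^{(0)}$ and $\Sigma_\beta^{(2)}$. The third gives $\Sigma_\beta^{(1)}$, because

$$J^{-1}E[et_0^{\mathrm T}]=J^{-1}E\left[\left(\frac{U_0}{w_0}-\frac{A\psi_0}{w_0}-\frac{A\psi_0}{1-w_0}\right)\frac{\partial w_0}{\partial\theta^{\mathrm T}}\right]=R\,E\left[\zeta\frac{\partial w_0}{\partial\theta^{\mathrm T}}\right].\qquad\square$$

### A.2. Proof of proposition 1

Write equation (1) as $\Phi_N(\tau)=0$ and put $L=-\Lambda_\theta$. Then $\Phi_N(\tau_0)=O_p(N^{-1/2})$. By result (8), the derivative of $\Phi_N$ tends to $L$ uniformly on the closed ball of radius $N^{-1/4}$ about $\tau_0$. With probability tending to 1, the map $\tau\mapsto\tau-L^{-1}\Phi_N(\tau)$ is therefore a contraction of this ball into itself, and its fixed point is a root. Once an admissible solution is available, lemmas 1 and 2 allow the same argument for equation (5), with $L=J$.

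The pairs of probability vectors that are feasible for some $\mu$ form the compact set on which

$$\frac{\sum p_ia_i\tilde\psi_i}{\sum p_ia_i}=\frac{\sum q_jb_j\tilde\psi_j}{\sum q_jb_j}.$$

Take $q_j=1/n$ and $p_i\propto1-(\tilde\psi_i-\mu_a)^{\mathrm T}K^{-1}D$. Both sides then equal $\mu_b$. These weights are positive with probability tending to 1, since $H\|D\|=o_p(1)$. Hence the EL attains a positive maximum, and all weights at a maximizer are positive.

At a maximizer the constraints have linearly independent gradients in $(p,q)$. To see this, suppose that $c+a_ih_i^{\mathrm T}v=0$ throughout the first sample. Averaging with weights $p_i$ gives $c=0$, whence $v^{\mathrm T}Kv=0$ and $v=0$. The second sample is treated in the same way, because the analogue of $K$ with weights $b$ has the same limit. Lagrange's rule now gives

$$p_i^{-1}=c_1+ma_ih_i^{\mathrm T}\lambda,\qquad q_j^{-1}=c_2+nb_jh_j^{\mathrm T}\nu,\qquad m\lambda\sum p_ia_i+n\nu\sum q_jb_j=0.$$

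Multiplying the first two equations by $p_i$ and $q_j$ and summing shows that $c_1=m$ and $c_2=n$. Thus equations (2)–(4) hold. $\square$

### A.3. Pointwise smoothness of the propensity score is not enough

Let $X$ be uniform on $(-1,1)$ and let $S$ be independent of $X$, equal to $\pm1$ with equal probabilities. Take $Y=S\,I(X\leqslant0)$, $U=y-\beta$ and $\psi=(x+\frac12)I(x\leqslant0)$. For $|\theta|\leqslant\frac14$, with $\theta_0=0$, let

$$w=\frac12+\theta s\quad(x\leqslant0),\qquad w=\frac12+\frac{\theta^2}{4(\theta^2+x^4)}\quad(x>0).$$

The conditions printed in CLQ hold. We have $\beta_0=0$, $A=0$ and $\Lambda_\theta=2$, and the variance in theorem 1 is $1-\frac12-0=\frac12$.

Now $w\geqslant\frac58$ for $0<x\leqslant|\theta|^{1/2}$. The expected log-likelihood of one observation therefore falls below its value at $\theta=0$ by at least a positive constant times $|\theta|^{1/2}$. For each $(\delta,s)$, this log-likelihood is bounded and of bounded variation in $x$, uniformly in $\theta$. Integration by parts and the uniform $N^{-1/2}$ rate of empirical distribution functions show that its sample average is uniformly within $O_p(N^{-1/2})$ of its mean. Hence the maximum likelihood estimator satisfies $\hat\theta=O_p(N^{-1})$.

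Since $Y$ and $\psi$ vanish for $x>0$, it follows that $P_N[aY]=P_N[a_0Y]+O_p(N^{-1})$ and $D=O_p(N^{-1/2})$. Given this bound on $D$, the proof of lemma 2 uses no derivative of $w$. Thus

$$\hat\beta=P_N[raY]/P_N[ra]=P_N[a_0Y]+o_p(N^{-1/2}),$$

and $N^{1/2}\hat\beta$ has a normal limit with variance 1 rather than $\frac12$.
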